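\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\let\hat\widehat

\title{Strong Consistency of Deviance Matrix Factorization:\\
A Counterexample and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Wang and Carvalho, which asserts that the
deviance matrix factorization is strongly consistent. The theorem is false as
stated: under its hypotheses no estimator is consistent in general. We give a
short proof of a corrected theorem. If both factors are bounded and have Gram
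matrices of linear size, then almost surely the unconstrained minimum deviance
fit eventually exists and converges to the truth uniformly over all entries,
and so do its suitably aligned factors. The family can be any regular
exponential family, and the link need not be canonical or give a convex loss.
The proof consists of (i) one law of large numbers, obtained by counting,
(ii) a choice of a few rows and columns that fixes the factors, and (iii) the
observation that replacing all inaccurate factor rows by the true ones lowers
the deviance. We also show that, for general links, linear growth of the Gram
matrices cannot be replaced by any slower rate.
\end{abstract}

\section{Introduction}
The best least squares approximation of rank $q$ to an $n$-by-$p$ matrix $X$
is its truncated singular value decomposition. For counts, binary responses or
positive measurements, a likelihood suited to the data is preferable to
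squared error. This leads to exponential family principal component
analysis~\cite{CDS} and, once entry weights and general links are allowed, to
the \emph{deviance matrix factorization} (DMF) of Wang and
Carvalho~\cite{WC}. In their model
\[
g(\E X)=\eta=\Lambda V^\top
\]
entrywise, and the factors are estimated by minimizing the deviance.

The main theoretical result of \cite{WC}, Theorem~4.1 there, states that the
estimated factors converge almost surely to $\Lambda$ and $V$. Its assumption
on the signal is that the $q$-th singular value of $\eta$ diverges. This can
happen while a given row of $X$ carries only a bounded amount of information,
and then the corresponding row of $\Lambda$ cannot be recovered. The theorem
therefore has no proof as it stands. Our aim is to correct it, and to prove
the correction as simply as we can.

\subsection{Related Work: Generalized Factor Models}
When one factor is known, the problem is a generalized linear regression, for
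which Chen, Hu and Ying~\cite{CHY} proved strong consistency. The argument in
\cite{WC} is an adaptation of theirs. When both factors are unknown, mean
square bounds are available for constrained likelihood
estimators~\cite{DPBW,CLZ}. The results closest to ours control individual rows
or entries:
\begin{itemize}
\item Wang~\cite{Wang} and Cui and Xu~\cite{CX} obtain uniform rates and limit
distributions for likelihood maximizers in generalized factor models.
\item Chen and Li~\cite{CL} use estimating equations to pass from mean square
to entrywise consistency, and apply this to the maximum likelihood estimator
with norm constraints on the factors.
\item Huang and Gu~\cite{HG} give rowwise expansions for warm-started gradient
descent under the canonical link, using a leave-one-out analysis.
\end{itemize}
These papers prove more than consistency, and some allow missing data or weak
signals. As far as we know, the results on maximizers confine the parameters
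to a bounded set, whereas the DMF is unconstrained.

Several of our ingredients are borrowed. The passage from average to entrywise
accuracy follows the general plan of \cite{CL}. Bounding a likelihood on
finitely many cells, including cells at infinity, goes back to
Wald~\cite{Wald}. Counting the sign patterns of low-rank matrices to get
uniform laws is due to Srebro, Alon and Jaakkola~\cite{SAJ}; we need only a
crude count and prove it directly. Recovering a matrix from $q$ rows and $q$
columns is the classical skeleton decomposition~\cite{GTZ}.

\subsection{Our Contributions}
\begin{itemize}
\item We disprove Theorem~4.1 of \cite{WC}, under both the literal and the
customary reading of its noise condition (Proposition~\ref{prop:false}).
\item We prove existence and uniform strong consistency of the unconstrained
DMF under corrected hypotheses (Theorem~\ref{thm:main}). The proof uses no
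estimating equations, Hessian matrices, singular vector perturbation bounds or
leave-one-out arguments, and no result from \cite{WC}. Its main outside tools
are the Chernoff and Bernstein inequalities and the count of regions in a
hyperplane arrangement.
\item We show that the corrected signal condition cannot be relaxed to a
slower growth rate (Proposition~\ref{prop:sharp}).
\end{itemize}

\subsection{Organization of the Paper}
Section~\ref{sec:dmf} defines the model and the estimator.
Section~\ref{sec:results} states the three results and discusses their
conditions, and Section~\ref{sec:conclusion} concludes. The proofs are in
Appendix~\ref{app:proofs}.

\section{Deviance Matrix Factorization}
\label{sec:dmf}
Fix a rank $q$ and deterministic vectors $\Lambda_1,\Lambda_2,\ldots$ and
$V_1,V_2,\ldots$ in $\R^q$. The matrices $\Lambda$ and $V$ have the first $n$
and the first $p$ of these as rows. Write $m=g^{-1}$ for the inverse link, and
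put $\eta_{ij}=\Lambda_i^\top V_j$ and $\mu_{ij}=m(\eta_{ij})$. The entries
$X_{ij}$ are independent, with densities proportional to
\[
\exp\{w_{ij}(x\theta_{ij}-b(\theta_{ij}))\},\qquad b'(\theta_{ij})=\mu_{ij},
\]
relative to base measures that do not depend on $\theta_{ij}$. The common
dispersion, which does not affect the fit, has been absorbed into the weights
$w_{ij}$. The variance function is defined by $\mathcal V(b'(\theta))=
b''(\theta)>0$, and the errors are $e_{ij}=X_{ij}-\mu_{ij}$.

Let $\Theta$ be the natural parameter space. The family is \emph{regular} if
$\Theta$ is open. The Gaussian, Poisson, gamma, binomial and negative binomial
families considered in \cite{WC} are all regular. The half-deviance is
\[
L(x,b'(\theta))=\sup_{\vartheta\in\Theta}
\{(\vartheta-\theta)x-b(\vartheta)+b(\theta)\}\ \ge 0 .
\]
A DMF fit $\hat\eta=\hat\Lambda\hat V^\top$ is a minimizer of
\begin{equation}\label{eq:dmf}
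\mathcal L(M)=\sum_{i\le n}\sum_{j\le p}w_{ij}L\big(X_{ij},m(M_{ij})\big)
\quad\text{over all $M$ with }\operatorname{rank}M\le q .
\end{equation}
The loss is $+\infty$ at any argument outside the domain of $m$.

\subsection{Identifiability}
The data determine the factors only through their product. The
\emph{identified} factors of \cite{WC} satisfy $\hat V^\top\hat V=I_q$, with
$\hat\Lambda^\top\hat\Lambda$ diagonal and its diagonal nonincreasing. This
leaves column signs free. Convergence of the factors, in any normalization,
implies $\hat\eta_{ij}\to\eta_{ij}$. Our negative results concern $\hat\eta$,
so they do not depend on a normalization.

\section{Theoretical Guarantees}
\label{sec:results}
We write $\lambda_q$ for the $q$-th largest eigenvalue and $\|\cdot\|$ for the
Euclidean or operator norm.

\subsection{The Original Consistency Statement}
Theorem~4.1 of \cite{WC} asserts that $\hat\Lambda\to\Lambda$ and
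$\hat V\to V$ almost surely, as $n,p\to\infty$, under these conditions:
\begin{enumerate}
\item[C1.] $\lambda_q(\Lambda^\top\Lambda V^\top V)\to\infty$.
\item[C2.] Each row series $\sum_jc_{ij}e_{ij}$ and each column series
$\sum_ic_{ij}e_{ij}$ converges almost surely, for all random coefficients
$c_{ij}$ that are square summable along every row and column.
\item[C3.] $m$ is continuously differentiable and $m'>0$.
\item[C4.] $\sup_{i\le n}\|\Lambda_i\|$ and $\sup_{j\le p}\|V_j\|$ are finite
for every $n$ and $p$.
\end{enumerate}
One might intend C2 for deterministic coefficients only, as is customary in
regression, and C4 with bounds uniform in $n$ and $p$. Neither change saves
the statement.

\begin{proposition}\label{prop:false}
Each item below describes two rank-one models, indexed by $t\in\{1,2\}$, that
satisfy C1 and C3. In each case, no estimator converges almost surely to
$\eta_{11}$ under both models.
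\begin{enumerate}
\item[(i)] Gaussian family, identity link, $w_{ij}=2^{i+j}$, and
\[
\Lambda=(t,1,1,\ldots)^\top,\qquad V=(1,0,0,\ldots)^\top .
\]
Here C2 holds for all random coefficients, C4 holds uniformly, and the true
factors are identified for every $n$ and $p$.
\item[(ii)] The same models with $w_{ij}=1$. Here C2 holds for deterministic
coefficients and C4 holds uniformly.
\item[(iii)] Poisson family, log link, $w_{ij}=1$, $\Lambda_i=-ti$ and
$V_j=j$. Here C2 holds for all random coefficients and C4 holds as stated.
\end{enumerate}
In particular, Theorem~4.1 of \cite{WC} is false, whether its estimator is
taken to be a global minimizer or the output of an algorithm.
\end{proposition}

\begin{remark}
Example (ii) locates an error in the original proof. The row equation there is
multiplied by $p^{-1/2}$, which sends its noise term to zero. The same factor
enters the lower bound used to invert the equation, but that bound is then
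treated as a positive constant. In (ii), even with $\hat V=V$, the equation is
$p^{-1/2}(\hat\Lambda_1-t)=p^{-1/2}e_{11}$. Both sides tend to zero, and yet
$\hat\Lambda_1=t+e_{11}$ for every $p$.
\end{remark}

\subsection{Strong Consistency of the Global Minimizer}
From now on $n\to\infty$ and $p=p_n$, with $\log n=o(p)$ and $\log p=o(n)$.
This includes the regime $p/n\to c>0$ of \cite{WC}.

\begin{theorem}\label{thm:main}
Assume the following conditions:
\begin{enumerate}
\item[D1.] For some $a>0$ and all large $n$,
$\lambda_q(\Lambda^\top\Lambda)\ge an$ and $\lambda_q(V^\top V)\ge ap$.
\item[D2.] The family is regular, and the weights lie in a compact subset of
$(0,\infty)$.
\item[D3.] $m$ is a continuously differentiable map from an open interval
$\Omega$ onto the mean space $b'(\Theta)$, and $m'>0$.
\item[D4.] $\|\Lambda_i\|,\|V_j\|\le R$ for all $i,j$ and some $R$, and all
$\eta_{ij}$ lie in a compact subset of $\Omega$.
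\end{enumerate}
Then, almost surely, the minimum in \eqref{eq:dmf} is attained for all large
$n$, and every sequence of minimizers has factorizations $\hat\eta=AB^\top$
with
\begin{equation}\label{eq:main}
\max_{i\le n}\|A_i-\Lambda_i\|\to0,\qquad
\max_{j\le p}\|B_j-V_j\|\to0 .
\end{equation}
In particular, $\max_{i\le n,\,j\le p}|\hat\eta_{ij}-\eta_{ij}|\to0$.

If also $V^\top V/p\to I_q$ and $\Lambda^\top\Lambda/n\to\Sigma$, where
$\Sigma$ is diagonal with strictly decreasing entries, then \eqref{eq:main}
holds for the rescaled identified factors $A=\hat\Lambda/\sqrt p$ and
$B=\sqrt p\,\hat V$, up to column signs.
\end{theorem}

\begin{remark}
Condition D1 is the main change. It makes every row and every column
informative. Conditions D2--D4 also add to the original assumptions, but they
hold in the usual settings: unit weights and bounded factors, with a logit,
probit or complementary log-log link for binary data, a log link for Poisson,
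gamma or negative binomial data, or the identity link for Gaussian data.

No version of C2 is assumed. Under D2--D4 the errors have bounded variances
and $\inf\E|e_{ij}|>0$ (see the proof of Lemma~\ref{lem:entry}). So C2 always
holds for deterministic coefficients. It never holds for all random
coefficients, since $c_{1j}=\operatorname{sign}(e_{1j})/j$ gives a divergent
series.

The rescaling by $\sqrt p$ is unavoidable. If $\hat V^\top\hat V=I_q$ and
$\hat V_j\to V_j$ for every $j$, Fatou's lemma gives $\sum_j\|V_j\|^2\le q$,
which contradicts D1.
\end{remark}

\subsection{Factor Strength}
One may ask whether a rate between C1 and D1 would suffice. For the class of
links in D3, it would not.

\begin{proposition}\label{prop:sharp}
Let $S$ be any set of positive integers that contains $1$ and has density
zero. Take $q=1$, $p=n$, $\Lambda_i=1$ and $V_j=\one\{j\in S\}$, with Bernoulli
entries and unit weights. There is a smooth link, satisfying D3, for which
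almost surely no sequence of minimizers has
$\max_{i,j}|\hat\eta_{ij}-\eta_{ij}|\to0$.
\end{proposition}

\begin{remark}
In this example C1 and D2--D4 hold, $\Lambda^\top\Lambda=n$, and $V^\top V$ can
be made to exceed any prescribed $o(p)$ sequence. The link depends on $S$, so
weaker conditions may suffice for a particular link.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
A diverging signal does not make the DMF consistent. With bounded factors of
linear strength it is consistent, uniformly over entries and with no
constraint on the size of the fit. Theorem~\ref{thm:main} gives no rate, and it
concerns global minimizers. The proof in \cite{WC} also takes the fit to be a
global optimum. Whether the alternating algorithm of \cite{WC} reaches one is
a separate question, which we have not addressed.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:false}}
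In (i) and (ii) we have $\Lambda^\top\Lambda V^\top V=t^2+n-1\to\infty$. In
(iii) this product also diverges. The claims about C3, C4 and identification
are immediate. In (i) and (iii), $\sum_{i,j}\E e_{ij}^2$ equals
$\sum2^{-i-j}$ and $\sum\exp(-tij)$, respectively. Thus $\sum e_{ij}^2<\infty$
almost surely, and C2 follows by Cauchy--Schwarz for arbitrary random
coefficients. In (ii), C2 follows from Kolmogorov's theorem on series of
independent centered variables with summable variances.

In (i) and (ii), the two laws of the infinite array $X$ differ only in the mean
of the Gaussian entry $X_{11}$, so they have the same null sets. An estimator
that converges almost surely to $\eta_{11}=1$ under the first law therefore
converges to $1$ under the second, where $\eta_{11}=2$. In (iii), the array is
identically zero with probability $\exp\{-\sum\exp(-tij)\}>0$ under each law.
On that array an estimator cannot converge to both $-1$ and $-2$. \qed

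\subsection{Proof of Theorem~\ref{thm:main}}
Constants $c,C>0$ may change from line to line and never depend on $i,j,n,p$.
Define the excess loss and its envelope by
\begin{align*}
D_{ij}(t)&=w_{ij}\{L(X_{ij},m(t))-L(X_{ij},\mu_{ij})\},\\
Z_{ij}&=1+|X_{ij}|+w_{ij}L(X_{ij},\mu_{ij}).
\end{align*}
Minimizing \eqref{eq:dmf} is the same as minimizing
$\mathcal D(M)=\sum_{i,j}D_{ij}(M_{ij})$, and $\mathcal D(\eta)=0$. Put
$\rho(t)=\min(t^2,1)$. We begin with three lemmas.

\begin{lemma}\label{lem:entry}
\begin{enumerate}
\item[(a)] $D_{ij}\ge-Z_{ij}$ on $\R$, and
$\sup_{i,j}\E\exp(\tau Z_{ij})<\infty$ for some $\tau>0$.
\item[(b)] On any compact interval in $\Omega$ that contains all the
$\eta_{ij}$,
\[
|D_{ij}(s)-D_{ij}(t)|\le CZ_{ij}|s-t|,\qquad
\E D_{ij}(t)\ge c\,(t-\eta_{ij})^2 .
\]
\item[(c)] The indicators $\xi^+_{ij}=\one\{e_{ij}\le0\}$ and
$\xi^-_{ij}=\one\{e_{ij}\ge0\}$ have means at least some $\beta>0$. For each
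$H>0$ there is an interval $[r_-,r_+]\subset\Omega$, containing all the
$\eta_{ij}$, such that
\[
D_{ij}(t)\ge H\xi^+_{ij}-Z_{ij}\ \ (t\ge r_+),\qquad
D_{ij}(t)\ge H\xi^-_{ij}-Z_{ij}\ \ (t\le r_-).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the subscripts.

(a) The first claim holds because $L\ge0$. We have
$\log\E\exp(sX)=w\{b(\theta+s/w)-b(\theta)\}$. This is uniformly bounded for
small $|s|$, since $\theta$ stays in a compact subset of the open set $\Theta$.
The same formula shows that $wL(\cdot,\mu)$ is the Cram\'er transform of $X$.
Chernoff's bound on each side of $\mu$ then gives
$\Pr(wL(X,\mu)>u)\le2\exp(-u)$. So both random terms of $Z$ have uniformly
exponential tails.

(b) For $t\in\Omega$,
\begin{equation}\label{eq:integral}
D(t)=w\int_\mu^{m(t)}\frac{u-X}{\mathcal V(u)}\,du .
\end{equation}
On a compact interval, $m'$ and $\mathcal V\circ m$ are bounded above and away
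from zero. Both bounds follow.

(c) The variance $\E e^2=\mathcal V(\mu)/w$ is bounded below, and $\E e^4$ is
bounded above by (a). Hence $\E|e|\ge(\E e^2)^{3/2}(\E e^4)^{-1/2}\ge c$. Since
$e$ is centered, Cauchy--Schwarz gives
$\frac12\E|e|\le\{\E e^2\Pr(\pm e>0)\}^{1/2}$, which yields $\beta$.

Let $\mu^*=\sup\mu_{ij}=b'(\theta^*)$. If $X\le\mu$ and
$m(t)=b'(\vartheta)\ge\mu^*$, then \eqref{eq:integral} gives
\[
D(t)\ge w\int_{\mu^*}^{m(t)}\frac{u-\mu^*}{\mathcal V(u)}\,du
=w\{b(\vartheta)-b(\theta^*)-\mu^*(\vartheta-\theta^*)\}.
\]
As $t\uparrow\sup\Omega$ we have $\vartheta\uparrow\sup\Theta$ by D3, and the
right side tends to infinity. If $\sup\Theta=\infty$, this follows from strict
convexity. Otherwise $b(\vartheta)\to\infty$, by regularity and Fatou's lemma.
Thus $D(t)\ge H$ when $X\le\mu$ and $t\ge r_+$, for a suitable $r_+$. When
$X>\mu$, use (a). The left end is symmetric.
\end{proof}

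We now fix the constants. Choose $\alpha\in(0,1]$ with
$\alpha^2+R^2\alpha\le a$. By D1 and D4, for all large $n$ and every unit
vector $u$,
\begin{equation}\label{eq:spread}
\#\{j\le p:|u^\top V_j|>\alpha\}\ge\alpha p,\qquad
\#\{i\le n:|u^\top\Lambda_i|>\alpha\}\ge\alpha n .
\end{equation}
Put $z=\sup\E Z_{ij}$ and $H=(z+1)/(\alpha\beta)$, and take $r_\pm$ from
Lemma~\ref{lem:entry}(c).

A \emph{step array} is a family of random functions $Y_{ij}$ on $\R$ with three
properties. Each $Y_{ij}$ depends on the data only through $X_{ij}$. All are
constant on the cells $(-\infty,s_1],(s_1,s_2],\ldots,(s_k,\infty)$ of one fixed
finite partition. Finally, $|Y_{ij}|\le CZ_{ij}$. We write $\bar Y_{ij}$ for the
deterministic function $t\mapsto\E Y_{ij}(t)$.

\begin{lemma}\label{lem:minorant}
For every small $\gamma>0$ there is a step array $Y^\gamma$ such that
\[
Y^\gamma_{ij}(t)\le D_{ij}(s)\ \text{ whenever }|s-t|\le\gamma,\qquad
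\bar Y^\gamma_{ij}(t)\ge c_0\,\rho(t-\eta_{ij})-C_0\gamma ,
\]
where $c_0,C_0>0$ do not depend on $\gamma$.
\end{lemma}

\begin{proof}
Use $H\xi^+_{ij}-Z_{ij}$ for $t>r_++\gamma$, and $H\xi^-_{ij}-Z_{ij}$ for
$t\le r_--\gamma$. These have mean at least $H\beta-z\ge1\ge\rho$. Cut the
remaining interval into cells of length at most $\gamma$. On the cell with
right endpoint $s_l$, use $D_{ij}(s_l)-2C\gamma Z_{ij}$, where $C$ is the
constant of Lemma~\ref{lem:entry}(b) on a fixed compact neighborhood of
$[r_-,r_+]$ in $\Omega$. Both inequalities follow from
Lemma~\ref{lem:entry}(b) and (c).
\end{proof}

\begin{lemma}\label{lem:lln}
For every step array $Y$, almost surely,
\begin{align*}
\sup_{\operatorname{rank}M\le q}
\Big|\sum_{i\le n,\,j\le p}(Y_{ij}-\bar Y_{ij})(M_{ij})\Big|&=o(np),\\
\max_{i\le n}\sup_{x\in\R^q}
\Big|\sum_{j\le p}(Y_{ij}-\bar Y_{ij})(x^\top V_j)\Big|&=o(p).
\end{align*}
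The second statement also holds with rows and columns interchanged.
\end{lemma}

\begin{proof}
Each sum depends on $M$ or $x$ only through its \emph{pattern}, that is, the
list of cells in which the arguments fall. Fix a pattern. The sum then has $N$
independent centered terms with uniformly bounded exponential moments, where
$N=np$ or $N=p$. By Bernstein's inequality \cite[Theorem~2.8.1]{Ver}, its
absolute value exceeds $\delta N$ with probability at most
$2\exp(-c_\delta N)$, where $c_\delta>0$. It remains to count patterns.

A set of $l$ hyperplanes cuts $\R^q$ into at most
$\sum_{r\le q}\binom lr\le(l+1)^q$ regions. Hence, for any
$v_1,\ldots,v_h\in\R^q$, the vector $(x^\top v_1,\ldots,x^\top v_h)$ has at most
$N_h=(kh+1)^q$ patterns as $x$ varies. (To deal with ties, choose one $x$ per
pattern and raise the $k$ thresholds slightly.) The second statement therefore
involves at most $nN_p=\exp(o(p))$ sums.

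For the first statement, fix $h$ and split the columns into
$\lceil p/h\rceil$ blocks of size at most $h$. Within a block, the rows of a
matrix of rank at most $q$ show at most $N_h$ patterns. There are at most
$(k+1)^{hN_h}$ ways to list these patterns, and $N_h^n$ ways to assign them to
the rows. So the logarithm of the number of matrix patterns is at most
\[
\lceil p/h\rceil\{hN_h\log(k+1)+n\log N_h\}
=np\Big(\frac{\log N_h}{h}+o(1)\Big).
\]
Since $h$ is arbitrary and $(\log N_h)/h\to0$, there are $\exp(o(np))$ matrix
patterns.

In each case the union bound is at most $\exp(-c_\delta N/2)$ for large $n$.
This is summable in $n$, because $\log n=o(N)$, and the Borel--Cantelli lemma
applies. The column statement is the same, with $N=n$ and $\log p=o(n)$.
\end{proof}

Fix an outcome at which Lemma~\ref{lem:lln} holds for the following countably
many step arrays: $Y^{1/l}$ for all large integers $l$, the constant functions
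$(Z_{ij}-l)_+$ for $l=0,1,2,\ldots$, and
\[
W_{ij}(t)=H\xi^+_{ij}\one\{t>\alpha\}+H\xi^-_{ij}\one\{t\le-\alpha\}-Z_{ij}.
\]
The rest of the proof is deterministic. Since $Z_{ij}\le l+(Z_{ij}-l)_+$ and
$\sup_{i,j}\E(Z_{ij}-l)_+\to0$ as $l\to\infty$, we have
\begin{equation}\label{eq:small}
\max_{i\le n}\sum_{j\le p}Z_{ij}=O(p),\qquad
\max_{i\le n}\sum_{j\in S_n}Z_{ij}=o(p)
\end{equation}
for any sets $S_n$ of $o(p)$ columns. The same holds with rows and columns
interchanged.

Let $M=M_n$ be any sequence of matrices with $\operatorname{rank}M\le q$ and
$\mathcal D(M)\le0$.

\subsubsection*{1). Most entries are accurate.}
Put $d_{ij}=\rho(M_{ij}-\eta_{ij})$, and let $\bar d$ be the average of the
$d_{ij}$. Lemmas~\ref{lem:minorant} and~\ref{lem:lln} give
\[
0\ge\frac{\mathcal D(M)}{np}\ge\frac1{np}\sum_{i,j}Y^\gamma_{ij}(M_{ij})
\ge c_0\bar d-C_0\gamma-o(1)
\]
for arbitrarily small $\gamma=1/l$. Hence $\bar d\to0$.

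\subsubsection*{2). Most factor rows are accurate.}
Draw a list $P$ of $q$ row indices and a list $Q$ of $q$ column indices, all
independently and uniformly. Let $\Lambda_P$ and $V_Q$ be the corresponding
$q$-by-$q$ matrices. By the Cauchy--Binet formula, $\det(\Lambda_P)^2$ has mean
$q!\det(\Lambda^\top\Lambda/n)\ge a^q$. It is at most $R^{2q}$, and the same
bounds hold for $V_Q$. So both squared determinants are at least $a^q/2$ with
probability bounded away from zero. The nonnegative quantity
\[
\Xi=\sum_{i\in P,\,j\in Q}d_{ij}+\frac1p\sum_{i\in P}\sum_{j\le p}d_{ij}
+\frac1n\sum_{j\in Q}\sum_{i\le n}d_{ij}
\]
has mean $(q^2+2q)\bar d\to0$. We can therefore choose $P$ and $Q$ so that
$\Lambda_P^{-1}$ and $V_Q^{-1}$ stay bounded and $\Xi\to0$.

Then $M_{PQ}-\Lambda_PV_Q^\top\to0$, so $M_{PQ}$ is eventually invertible and
$M_{PQ}^{-1}\Lambda_P-V_Q^{-\top}\to0$. Since $\operatorname{rank}M\le q$, we
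have $M=M_{\cdot Q}M_{PQ}^{-1}M_{P\cdot}=AB^\top$, where
\[
A=M_{\cdot Q}M_{PQ}^{-1}\Lambda_P,\qquad B^\top=\Lambda_P^{-1}M_{P\cdot}.
\]
For comparison, $\Lambda=\eta_{\cdot Q}V_Q^{-\top}$ and
$V^\top=\Lambda_P^{-1}\eta_{P\cdot}$. Once $\Xi<1$, Markov's inequality shows
that the entries of $M_{\cdot Q}-\eta_{\cdot Q}$ are at most $\Xi^{1/4}$ in
absolute value outside at most $n\Xi^{1/2}$ rows. The same holds for
$M_{P\cdot}-\eta_{P\cdot}$ outside at most $p\,\Xi^{1/2}$ columns. Hence there
is a sequence $\delta_n\to0$ such that
\[
\|A_i-\Lambda_i\|\le\delta_n\ \text{ for all but $o(n)$ rows},\qquad
\|B_j-V_j\|\le\delta_n\ \text{ for all but $o(p)$ columns}.
\]
Call the rows and columns that satisfy these bounds \emph{good}, and the others
\emph{bad}.

\subsubsection*{3). Each inaccurate row is costly.}
Fix a small $\varepsilon>0$, and put
\[
I=\{i:\|A_i-\Lambda_i\|>\varepsilon\},\qquad
J=\{j:\|B_j-V_j\|>\varepsilon\}.
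\]
We claim that, with
$\kappa=\min\{1,\frac12c_0\alpha\rho(\alpha\varepsilon)\}$ and uniformly over
$i\in I$,
\begin{equation}\label{eq:gap}
\sum_{j\text{ good}}D_{ij}(M_{ij})\ge(\kappa-o(1))\,p .
\end{equation}
Fix $T$ with $T\alpha/2>\max(|r_-|,|r_+|)$, and $\gamma=1/l$ with
$C_0\gamma\le\kappa$. By \eqref{eq:small}, adding the bad columns to a row sum
of $Y^\gamma$ or $W$ changes it by $o(p)$.

Suppose first that $\|A_i\|\le T$. For large $n$ and good $j$ we have
$|M_{ij}-A_i^\top V_j|\le T\delta_n\le\gamma$, and so
$D_{ij}(M_{ij})\ge Y^\gamma_{ij}(A_i^\top V_j)$. By Lemmas~\ref{lem:lln}
and~\ref{lem:minorant} and by \eqref{eq:spread}, the left side of
\eqref{eq:gap} is at least
\[
c_0\sum_{j\le p}\rho\big((A_i-\Lambda_i)^\top V_j\big)-C_0\gamma p-o(p)
\ge\{c_0\alpha\rho(\alpha\varepsilon)-\kappa\}p-o(p)\ge\kappa p-o(p).
\]

Suppose next that $\|A_i\|>T$, and put $u=A_i/\|A_i\|$. Let $j$ be good and
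$\delta_n<\alpha/2$. If $u^\top V_j>\alpha$, then
$M_{ij}=\|A_i\|u^\top B_j>r_+$. If $u^\top V_j\le-\alpha$, then $M_{ij}<r_-$.
So Lemma~\ref{lem:entry}(a) and (c) give $D_{ij}(M_{ij})\ge W_{ij}(u^\top V_j)$
for every good $j$. By Lemma~\ref{lem:lln} and \eqref{eq:spread}, the left side
of \eqref{eq:gap} is at least $(H\beta\alpha-z)p-o(p)=p-o(p)$.

This proves \eqref{eq:gap}. By symmetry,
$\sum_{i\text{ good}}D_{ij}(M_{ij})\ge(\kappa-o(1))n$ uniformly over $j\in J$.

\subsubsection*{4). Replacing the inaccurate rows lowers the deviance.}
Let $\mathcal K_\varepsilon$ be the compact set of products $A'B'^\top$ with
$\|A'_i-\Lambda_i\|\le\varepsilon$ and $\|B'_j-V_j\|\le\varepsilon$ for all
$i,j$. By D4, for small $\varepsilon$ their entries lie in a fixed compact
subinterval of $\Omega$.

Replace $A_i$ by $\Lambda_i$ for every $i\in I$, and $B_j$ by $V_j$ for every
$j\in J$. The resulting product $M'$ lies in $\mathcal K_\varepsilon$. For large
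$n$, all members of $I$ and $J$ are bad, so the entries that can change fall
into three disjoint classes.
\begin{itemize}
\item \emph{$i\in I$ and $j$ good.} Here $|M'_{ij}-\eta_{ij}|\le R\delta_n$, so
$D_{ij}(M'_{ij})\le C\delta_nZ_{ij}$. By \eqref{eq:gap} and \eqref{eq:small},
the loss on this class drops by at least $|I|(\kappa-o(1))p$.
\item \emph{$j\in J$ and $i$ good.} In the same way, the loss drops by at least
$|J|(\kappa-o(1))n$.
\item \emph{$i\in I$ and $j$ bad, or $j\in J$ and $i$ bad.} Here
$D_{ij}(M_{ij})\ge-Z_{ij}$ and $D_{ij}(M'_{ij})\le CZ_{ij}$. By
\eqref{eq:small}, the loss rises by at most $|I|\,o(p)+|J|\,o(n)$.
\end{itemize}
Adding the three contributions,
\[
\mathcal D(M)-\mathcal D(M')\ge(\kappa-o(1))\,(p|I|+n|J|).
\]
Thus, for large $n$, either $I=J=\emptyset$ and $M\in\mathcal K_\varepsilon$, or
some member of $\mathcal K_\varepsilon$ has strictly smaller deviance than $M$.

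This alternative holds, for large $n$, simultaneously for all $M$ of rank at
most $q$ with $\mathcal D(M)\le0$. Otherwise we could choose the sequence $M_n$
to violate it infinitely often, taking $M_n=\eta$ for the other $n$. It also
holds when $\mathcal D(M)>0$, because $\eta\in\mathcal K_\varepsilon$. Now
$\mathcal D$ is continuous on $\mathcal K_\varepsilon$ and attains its minimum
there. That minimum is therefore global, and every global minimizer lies in
$\mathcal K_\varepsilon$. Since $\varepsilon$ can be arbitrarily small, this
proves existence and \eqref{eq:main}.

\subsubsection*{5). The identified factors.}
Under the additional assumption, \eqref{eq:main} gives $B^\top B/p\to I_q$ and
$A^\top A/n\to\Sigma$. So $\hat\eta$ has rank $q$, and
$\sqrt p\,\hat V=BG$ and $\hat\Lambda/\sqrt p=AG^{-\top}$ for some invertible
$G$. Since $G^\top(B^\top B/p)G=I_q$, the matrices $G$ are bounded and every
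limit point $G_0$ is orthogonal. The constraint on $\hat\Lambda$ makes
$G_0^\top\Sigma G_0$ diagonal with nonincreasing entries, hence equal to
$\Sigma$. The entries of $\Sigma$ are distinct, so $G_0$ is diagonal with
entries $\pm1$. After changing column signs we have $G\to I_q$, and the last
assertion follows. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
Let $s_n=|S\cap\{1,\ldots,n\}|=o(n)$. Take $m=(1+y)/2$, where $y$ is a smooth
odd bijection from $\R$ onto $(-1,1)$ with $y'>0$ and $y(t)=t$ near $0$. Since
$n/s_n\to\infty$, we can make $y$ approach $1$ so slowly that
\begin{equation}\label{eq:slow}
s_n\log\{1-y(2n^3)\}=o(n).
\end{equation}
With $\sigma_{ij}=2X_{ij}-1$, minimizing the deviance means maximizing the
\emph{gain} $\sum_{i,j}\log\{1+\sigma_{ij}y(M_{ij})\}$.

Let $N=\{1,\ldots,n\}\setminus S$. The columns indexed by $N$ form a matrix
$\sigma_N$ of independent fair signs. Such a matrix has norm at most
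$C\sqrt n$ with probability at least $1-2\exp(-n)$
\cite[Theorem~4.4.5]{Ver}. The variables $(\sum_i\sigma_{ij})^2/n$, $j\in N$,
are independent, with mean one and uniformly bounded exponential moments. By
Bernstein's inequality and the Borel--Cantelli lemma, almost surely
\[
\|\sigma_N\|=O(\sqrt n),\qquad\|\sigma_N^\top\one_n\|=(1+o(1))\,n .
\]

At such an outcome, suppose that minimizers $\hat\eta=xv^\top$ converge
uniformly to $\eta$. Normalize $v_1=1$. Then $\max_i|x_i-1|\to0$ and
$\max_j|v_j-V_j|\to0$. The expansion $\log(1+u)=u-u^2/2+O(|u|^3)$ shows,
uniformly in $j\in N$, that the gain on column $j$ is at most
\[
v_j\,\sigma_{\cdot j}^\top x-\big(\tfrac12-o(1)\big)nv_j^2
\le\big(\tfrac12+o(1)\big)\frac{(\sigma_{\cdot j}^\top x)^2}{n}.
\]
Also $\|\sigma_N^\top x\|\le\|\sigma_N^\top\one_n\|+\|\sigma_N\|\,\|x-\one_n\|
=(1+o(1))n$. So the total gain on the columns in $N$ is at most
$(\frac12+o(1))n$.

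Now replace $x_1$ by $n^3$, and $v_j$ by $\sigma_{1j}n^{-2}$ for each $j\in N$.
On the columns in $N$, the first row now gains
$|N|\log\{1+y(n)\}=(\log2-o(1))n$, and the other rows contribute $O(1)$ in
total. On the columns in $S$ only the first row changes. Its new entries lie in
$[0,2n^3]$, so by \eqref{eq:slow} the gain there falls by at most $o(n)$. Since
$\log2>\frac12$, the new rank-one matrix has strictly smaller deviance for
large $n$. This is a contradiction. \qed

\end{document}
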